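\documentclass[pre,onecolumn,notitlepage,amsfonts,amssymb,amsmath]{revtex4-1}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\ord}{ord}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Hg}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{Finiteness and generic uniqueness of dominant hypergraph
  eigenvectors below the Perron-Frobenius threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  Dense clusters in a hypergraph can be located by maximizing a
  nonlinear Rayleigh quotient which depends on an exponent $p$. Michoel
  and Nachtergaele proved that for a connected hypergraph and $p\geq1$
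  the non-negative maximizer is unique and positive. Below $p=1$ there
  can be a continuum of maximizers. Here we show that the cause is
  arithmetic. For every $p>0$ outside an explicit finite set of
  rationals, which depends only on the number of vertices and the edge
  sizes, a hypergraph with arbitrary positive weights has finitely many
  non-negative unit eigenvectors with positive eigenvalue, and the power
  method converges to one of them from every positive start. If the
  weights avoid one algebraic hypersurface, the maximizer is unique for
  all but finitely many $p>0$. Conversely, every rational $p\in(0,1)$
  admits a connected hypergraph with a continuum of maximizers, and for
  rational $p\in[1/2,1)$ we construct an ordinary weighted graph with
  this property. The finiteness theorem extends to real symmetric
  tensors with entries of any sign, for non-zero eigenvalues.
\end{abstract}

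\maketitle

\section{Introduction}

Many networks record interactions among more than two entities at a
time, and are naturally represented by hypergraphs. A basic task is to
find vertex sets $X$ which contain many hyperedges for their size.
Michoel and Nachtergaele \cite{MN} score such a set by its total edge
weight divided by $|X|^{1/p}$, and relax this score to a nonlinear
Rayleigh quotient $\R_p$. Their Perron-Frobenius theorem says that for a
connected hypergraph and $p\geq1$, the relaxed problem has exactly one
non-negative solution, and that this solution is positive.

However, much of interest lies below $p=1$. Lowering $p$ selects smaller
and denser clusters, and for $k$-uniform hypergraphs the interval
$1/k\leq p\leq1$ joins the Lagrangian to the spectral radius \cite{N14}.
The comparison and non-expansiveness arguments of nonlinear
Perron-Frobenius theory \cite{MN,FGH,GTH} do not apply to general
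hypergraphs in this range. Their conclusion fails as well, since
connected hypergraphs can have infinitely many positive maximizers
\cite{PZ,N14}.

Here we determine the exponents at which this can happen. For arbitrary
weights, we prove that there are only finitely many eigenvectors with
positive eigenvalue unless $p$ is a fraction whose numerator and
denominator obey an explicit bound. For weights off an algebraic
hypersurface, we recover uniqueness of the maximizer for all but
finitely many $p>0$ (Section \ref{sec:main}). Finiteness gives
convergence of the power method, though not necessarily to a global
maximizer (Section \ref{sec:power}). We also construct, for each
rational $p\in[1/2,1)$, an ordinary weighted graph with a continuum of
maximizers (Section \ref{sec:sharp}). Combining our results with those
of \cite{MN,N14} gives an exact criterion: \emph{all connected weighted
hypergraphs have finitely many maximizers if and only if $p\geq1$ or $p$
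is irrational.}

\section{Hypergraphs and eigenvectors}

Throughout, $\Hg=(\V,\E)$ has $N\geq2$ vertices and a non-empty family
$\E$ of non-empty edges $E\subset\V$ with weights $w(E)>0$. The largest
edge size is $k_{\max}$. We call $\Hg$ connected if for every non-empty
proper subset $I\subset\V$, some edge meets both $I$ and its complement.
Connectedness is assumed only where stated.

For $p>0$ let $\Sp_p=\{x\in[0,\infty)^N\colon\sum_ix_i^p=1\}$. On this
compact set define
\begin{equation*}
  x^{[E]}=\Bigl(\prod_{i\in E}x_i\Bigr)^{1/|E|},\qquad
  \R_p(x)=\sum_{E\in\E}w(E)\,x^{[E]},\qquad
  G_i(x)=\sum_{E\ni i}\frac{w(E)}{|E|}\,x^{[E]}.
\end{equation*}
By an \emph{eigenvector} we mean a vector $x\in\Sp_p$ such that
\begin{equation}\label{eq:EL}
  \lambda\,x_i^p=G_i(x)\qquad(i\in\V)
\end{equation}
for some $\lambda>0$. Summation over $i$ gives $\lambda=\R_p(x)$. Zero
entries are allowed, and both sides of eq.~\eqref{eq:EL} vanish at such
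entries. A maximizer of $\R_p$ on $\Sp_p$ is called a \emph{dominant
eigenvector}. One exists by compactness, and the Lagrange multiplier
rule, applied on its support, shows that it is indeed an eigenvector.

\section{Dominant eigenvectors below $p=1$}
\label{sec:examples}

An example of Nikiforov \cite[Prop.~2.11 and Sec.~4.2]{N14} shows what
can be hoped for. Let $1\leq a<b$, and take two edges of size $b$ and
weight one which share $b-a$ vertices. Call the other $a$ vertices of
each edge its petal, and let $u_1,u_2$ be the sums of $x_i^p$ over the
two petals. The arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:petals}
  \R_p(x)\leq\Bigl(\prod_{i\text{ shared}}x_i^{1/b}\Bigr)
  \Bigl[(u_1/a)^{a/(pb)}+(u_2/a)^{a/(pb)}\Bigr],
\end{equation}
with equality if $x$ is constant on each petal. For $p<a/b$ the bracket
is strictly convex. Every maximizer then vanishes on exactly one petal,
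and by symmetry there are at least two maximizers. For $p=a/b$ the
bracket depends only on $u_1+u_2$, and there is a continuum of positive
maximizers. Hence uniqueness for all connected hypergraphs fails at
every $p<1$, and finiteness fails at every rational $p<1$.

Continua need not come from petals. On the cycle of length $8$, put
$f_j=1+c\cos(\pi j/4-\tau)$ with $c^2=2\sqrt2-2$. Then
$f_{j-1}^2+f_{j+1}^2=2\sqrt2\,f_j$, so $x_j\propto f_j^4$ is a positive
eigenvector at $p=3/4$ for every real $\tau$. What the two examples have
in common is that $p$ is rational.

\section{Perron-Frobenius theorem for positive exponents}
\label{sec:main}

Let $r\geq2$ be a common multiple of the edge sizes, and define
\begin{equation}\label{eq:B}
  B(N,r)=(rN^2)^{2^{N-1}},\qquad
  \Q=\Bigl\{\frac{a}{rb}\colon a,b\in\{1,\dots,B(N,r)\}\Bigr\}.
\end{equation}
Our main result is the following.

\begin{thm}\label{thm:main}
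  Let $\Hg=(\V,\E)$ be a hypergraph with positive weights $w$.
  \begin{enumerate}
  \item[(a)] If $p>0$ and $p\notin\Q$, in particular if $p$ is
    irrational, then $\Hg$ has finitely many eigenvectors, and hence
    finitely many dominant eigenvectors.
  \item[(b)] There is a non-zero integer polynomial $\Delta$, depending
    only on $(\V,\E)$, with the following property. If $\Delta(w)\neq0$,
    the dominant eigenvector is unique for all but finitely many $p>0$,
    and there are finitely many dominant eigenvectors for every $p>0$.
  \item[(c)] If $\Hg$ is connected and $p>1-1/k_{\max}$, every dominant
    eigenvector is strictly positive.
  \end{enumerate}
\end{thm}

Thus for connected $\Hg$ with $\Delta(w)\neq0$, the whole conclusion of
\cite[Theorem~1]{MN} holds for all but finitely many $p>1-1/k_{\max}$.
Part (c) is included for completeness. It is due to Nikiforov in the
uniform case \cite{N14,N17}, and its proof is that of
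\cite[Appendix~B]{MN}. The example \eqref{eq:petals} shows that the
condition on the weights in (b) cannot be omitted.

Part (a) rests on a statement about arbitrary real polynomials.

\begin{thm}\label{thm:rational}
  Let $N,r\geq2$, let $P\in\Rr[y_1,\dots,y_N]$ have degree at most $r$,
  and let $\kappa,c_1,\dots,c_N>0$. If the system
  \begin{equation}\label{eq:system}
    y_i\,\partial_iP(y)=c_i\,y_i^{\kappa}\qquad(i=1,\dots,N)
  \end{equation}
  has infinitely many solutions in $(0,\infty)^N$, then $\kappa=a/b$
  with integers $1\leq a,b\leq B(N,r)$.
\end{thm}

A special case shows where rationality comes from. Write
$g_i=y_i\partial_iP$, and suppose that an arc of solutions lies on an
irreducible algebraic curve. The identities
$dg_i/g_i=\kappa\,dy_i/y_i$ then hold on the whole compact Riemann
surface of that curve. Some $y_i$ is non-constant and has a pole, and
taking residues there expresses $\kappa$ as a ratio of integers.

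There is no a priori reason for the arc to be algebraic, and the full
proof, given in Appendix \ref{app:proof}, has to use the fact that $g$
comes from a gradient. Without this structure the statement is false:
the system $y_1y_2=y_1^\kappa$, $y_1=y_2^\kappa$ is solved by
$(t^\kappa,t)$ for all $t>0$ when $\kappa$ is the golden ratio.

Since real symmetric tensors correspond to homogeneous polynomials, we
obtain a finiteness theorem for their $\ell^\kappa$-eigenvectors
\cite{Lim}, with no condition on signs.

\begin{cor}\label{cor:tensor}
  In the setting of Theorem \ref{thm:rational}, let $P$ be homogeneous
  of degree $r$, and assume that $\kappa$ is not of the form $a/b$ with
  integers $1\leq a,b\leq B(N,r)$. Up to positive multiples, only
  finitely many non-zero $y\in\Rr^N$ satisfy
  $y_i\partial_iP(y)=\lambda c_i|y_i|^\kappa$ for all $i$ and some real
  $\lambda\neq0$.
\end{cor}

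\begin{proof}
  There are finitely many choices for the support of $y$, the signs of
  its entries and the sign of $\lambda$. Fix them. A support of size one
  gives a single ray. For a larger support, delete the other variables
  and absorb the signs into $P$, so that $y>0$ and $\lambda>0$.
  Replacing $y$ by $ty$ multiplies $\lambda$ by $t^{r-\kappa}$. Since
  $\kappa\neq r$, each ray contains a solution with $\lambda=1$. As
  $B(N,r)$ increases with $N$, Theorem \ref{thm:rational} shows that
  there are finitely many of these.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  (a) Put $y_i=x_i^{1/r}$ and
  $P(y)=\sum_Ew(E)\prod_{i\in E}y_i^{r/|E|}$. This polynomial is
  homogeneous of degree $r$, and eq.~\eqref{eq:EL} becomes
  $y_i\partial_iP=r\lambda y_i^{rp}$. Apply Corollary \ref{cor:tensor}
  with $\kappa=rp$.

  (b) Let $\mathcal N_p\subset(0,\infty)^{\E}$ be the set of weights for
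  which $\R_p$ has more than one maximizer. For fixed $p$, the function
  $w\mapsto\max\R_p$ is convex, and each maximizer $x$ supplies a
  subgradient $(x^{[E]})_{E\in\E}$. At a point of differentiability all
  maximizers therefore have the same values $x^{[E]}$, and they coincide
  by eq.~\eqref{eq:EL}. So $\mathcal N_p$ has measure zero.

  If $p$ is rational, the Tarski-Seidenberg theorem describes
  $\mathcal N_p$ by sign conditions on finitely many non-zero integer
  polynomials. Let $\Delta_p$ be their product. Membership of
  $\mathcal N_p$ is locally constant where $\Delta_p\neq0$, so
  $\mathcal N_p\subset\{\Delta_p=0\}$.

  Now let $\mathcal W$ be the set of weights for which
  $\{p\colon w\in\mathcal N_p\}$ contains an open interval. Intervals
  contain rationals, so $\mathcal W$ is covered by the countably many
  hypersurfaces $\{\Delta_p=0\}$. Moreover $\mathcal W$ is definable in
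  the sense of Appendix \ref{app:tools}, and is thus a finite union of
  connected analytic manifolds. On each of them, Baire's theorem gives a
  $\Delta_p$ which vanishes on a non-empty open subset, and therefore
  identically. Let $\Delta$ be the product of these finitely many
  polynomials and of the $\Delta_p$ with $p\in\Q$.

  If $\Delta(w)\neq0$, the definable set
  $\{p\colon w\in\mathcal N_p\}$ contains no open interval, so it is
  finite. It is also disjoint from $\Q$, so part (a) applies at each of
  its points.

  (c) Suppose a maximizer has zero entries, and replace them by a small
  $\epsilon>0$. By connectedness, some edge contained both zero and
  non-zero entries. Hence $\sum_Ew(E)x^{[E]}$ gains at least
  $c\,\epsilon^{1-1/k_{\max}}$ for some $c>0$. Rescaling back to $\Sp_p$
  costs only $O(\epsilon^p)$, which contradicts maximality.
\end{proof}

A directed hypergraph has edges $(S,T)$ with non-empty source and target
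sets. Following \cite{MN}, let
$F(x,y)=\sum w(S,T)(x^{[S]}y^{[T]})^{1/2}$. We call
$(x,y)\in\Sp_p\times\Sp_q$ a \emph{singular pair} if
\begin{equation*}
  x_i\,\partial F/\partial x_i=\lambda x_i^p,\qquad
  y_j\,\partial F/\partial y_j=\lambda y_j^q
\end{equation*}
for all $i,j$ and some $\lambda>0$, the left-hand sides being zero at
vanishing entries.

\begin{cor}
  If $p,q>0$ are irrational and $p/q$ is rational, every weighted
  directed hypergraph has finitely many singular pairs.
\end{cor}

\begin{proof}
  Write $p=mt$ and $q=nt$ with positive integers $m,n$, and let $\ell$
  be a common multiple of all $2|S|$ and $2|T|$. The substitution
  $x_i=\xi_i^{\ell n}$, $y_j=\eta_j^{\ell m}$ turns $F$ into a
  homogeneous polynomial of degree $\ell(m+n)/2$. Corollary
  \ref{cor:tensor} applies with the irrational exponent
  $\kappa=\ell mnt$ and with constants $c_i$ equal to $\ell n$ or
  $\ell m$.
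\end{proof}

Some condition relating $p$ and $q$ is needed. If $1/p+1/q=2$, two
disjoint directed edges of equal weight, each with one source and one
target, have a singular pair with $x_i^p=y_j^q=u$ on one edge and $1-u$
on the other, for every $u\in[0,1]$.

\section{Convergence of the power method}
\label{sec:power}

The clustering algorithm of \cite{MN} computes an eigenvector by
iterating
\begin{equation*}
  \Phi(x)_i=\bigl(G_i(x)/\R_p(x)\bigr)^{1/p},
\end{equation*}
and then thresholds its entries. Theorem \ref{thm:main} shows that this
iteration remains usable below $p=1$.

\begin{cor}
  Let $p>0$, $p\notin\Q$. For every $x\in\Sp_p$ with $\R_p(x)>0$, the
  iterates $\Phi^n(x)$ converge to an eigenvector. Each dominant
  eigenvector attracts a neighborhood of itself in $\Sp_p$.
\end{cor}

\begin{proof}
  We use an ascent inequality of the type introduced by Baum and Eagon
  \cite{BE}. Let $z_i=x_i^p$, $z_i'=\Phi(x)_i^p$ and
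  $\mu_E=w(E)x^{[E]}/\R_p(x)$. These are probability vectors, and
  $z_i'=\sum_{E\ni i}\mu_E/|E|$. The inequalities of Jensen and Pinsker
  give
  \begin{equation*}
    \log\frac{\R_p(\Phi(x))}{\R_p(x)}
    \geq\sum_{E\colon\mu_E>0}\mu_E\log\frac{\Phi(x)^{[E]}}{x^{[E]}}
    =\frac1p\sum_{i\colon z_i'>0}z_i'\log\frac{z_i'}{z_i}
    \geq\frac{\|z'-z\|_1^2}{2p}.
  \end{equation*}
  So $\R_p$ does not decrease along the orbit, and the distance between
  successive iterates tends to zero. The set of accumulation points is
  then connected, and it consists of fixed points because $\Phi$ is
  continuous where $\R_p>0$. Fixed points are eigenvectors, so by
  Theorem \ref{thm:main}(a) this set is a single point.

  Let $x^*$ be dominant. Choose a compact neighborhood $K$ of $x^*$ on
  which $\R_p>0$ and which contains no other eigenvector, and an open
  neighborhood $K'\subsetneq K$ with $\Phi(K')\subset K$. Then
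  $m=\max_{K\setminus K'}\R_p<\R_p(x^*)$. The neighborhood
  $\{x\in K\colon\R_p(x)>m\}$ is mapped into itself, and orbits in it
  can only converge to $x^*$.
\end{proof}

\section{Relation to previous work}

For a $k$-uniform hypergraph, the substitution $y_i=x_i^{1/k}$
identifies $\max\R_p$, up to a constant, with the $\kappa$-spectral
radius for $\kappa=kp$. The tensor Perron-Frobenius theorems of
Friedland, Gaubert and Han \cite{FGH} and of Gautier, Tudisco and Hein
\cite{GTH} require $\kappa\geq k$ for this problem, that is, $p\geq1$.
Gautier, Hein and Tudisco \cite{GHT} pass the analogous threshold for
norms of positive matrices, under a condition on the Birkhoff
contraction ratio. They obtain global uniqueness for those matrices,
whereas Theorem \ref{thm:main}(a) gives finiteness without any condition
on the weights. Nikiforov \cite{N14,N17} proved positivity for
$\kappa>k-1$. Failures of uniqueness below the threshold were found by
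him and by Pearson and Zhang \cite{PZ}.

The earlier finiteness results known to us concern eigenvalues, generic
tensors, or the exponent $p=1$. Cartwright and Sturmfels \cite{CS}
counted the $\ell^2$-eigenvectors of a generic tensor and showed that
every symmetric tensor has finitely many normalized eigenvalues. Fan,
Bao and Huang \cite{FBH} proved that at $p=1$ a connected uniform
hypergraph has finitely many complex eigenvectors for its spectral
radius, up to scaling. Colbrook \cite{Col} recently used o-minimality to
prove finiteness of graph $p$-spectra. That approach bounds the number
of critical values. It cannot by itself bound the number of critical
points, as the examples in Section \ref{sec:examples} show. Generic
uniqueness at one fixed exponent is also familiar, for instance for best
rank-one approximations \cite{Fr}. What Theorem \ref{thm:main}(b) adds
is a single algebraic condition which serves for all but finitely many
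real exponents. We know of no earlier theorem which gives finiteness of
the eigenvectors of all weighted hypergraphs at any $p<1$.

Our use of logarithmic differentials and residues is modeled on Ax's
proof of the functional Schanuel conjecture \cite{Ax}; see \cite{BKW}
for an application of his theorem to generic powers. The additional
ingredient here is the symmetric form in Step 3 of Appendix
\ref{app:proof}. It excludes algebraic irrational exponents and,
together with degree estimates, all but finitely many rational ones.

\section{Exceptional exponents in ordinary graphs}
\label{sec:sharp}

In the example \eqref{eq:petals} the edge size grows with the
denominator of $p$. One might therefore expect that for a fixed edge
size only finitely many exponents are exceptional. This fails already
for edges of size two.

\begin{thm}\label{thm:graphs}
  For every rational $p\in[1/2,1)$ there is a complete bipartite graph
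  with positive weights which has a continuum of positive dominant
  eigenvectors.
\end{thm}

For $p=1/2$ this is the example \eqref{eq:petals} with $a=1$, $b=2$. For
the other exponents we generalize the calculation on the $8$-cycle, and
prove global maximality by combining a hypercontractive inequality with
a bifurcation argument. The proof is in Appendix \ref{app:graphs}.

\begin{cor}
  Let $p>0$. Every connected weighted hypergraph has finitely many
  dominant eigenvectors if and only if $p\geq1$ or $p$ is irrational.
  For $p\geq1/2$ the same equivalence holds within the class of
  connected weighted graphs.
\end{cor}

\begin{proof}
  Sufficiency follows from \cite[Theorem~1]{MN} and Theorem
  \ref{thm:main}(a). Necessity follows from Section \ref{sec:examples}
  and Theorem \ref{thm:graphs}.
\end{proof}

\section{Conclusions}

Below $p=1$, connectedness no longer forces the dominant eigenvector of
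a hypergraph to be unique. We have shown that finiteness survives for
all weights outside a finite set of rational exponents, and that
uniqueness survives for generic weights at all but finitely many
exponents.

Two quantitative questions remain. Theorem \ref{thm:graphs} shows that
the bound $B(N,r)$ must grow with $N$ even for $r=2$, but we do not know
the correct rate, and our doubly exponential bound may be far from it.
Also, our proof gives no formula for $\Delta$. It would be useful to
have a test for uniqueness which can be applied to a given unweighted
hypergraph.

\appendix

\section{Definable sets and degrees of varieties}
\label{app:tools}

A subset of $\Rr^n$ is \emph{definable} if it is described by a
first-order formula built from real constants, $+$, $\times$, $<$ and
$\exp$. The function $(x,p)\mapsto x^p$ on $[0,\infty)\times(0,\infty)$
is definable. So are the solution set of eq.~\eqref{eq:system} and the
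set $\{(w,p)\colon w\in\mathcal N_p\}$. By o-minimality and analytic
cell decomposition \cite{Wil,DM}, every definable set is a finite union
of connected real-analytic submanifolds. In particular, an infinite
definable set contains an analytic arc with non-vanishing derivative,
and an infinite definable subset of $\Rr$ contains an open interval.

We use two facts about an irreducible complex affine variety $Y$
\cite{Heintz}. The closure of a linear image of $Y$ has degree at most
$\deg Y$. For any variety $Y'$, the degrees of the irreducible
components of $Y\cap Y'$ sum to at most $\deg Y\deg Y'$ (B\'ezout's
inequality). Consequently, on an irreducible curve of degree at most
$\delta$, a polynomial of degree at most $r$ is either constant or
defines a meromorphic function of degree at most $r\delta$ on the smooth
projective model. The orders of its zeros and poles are then at most
$r\delta$.

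\section{General proof of the rationality theorem}
\label{app:proof}

We prove Theorem \ref{thm:rational}. After rescaling the variables we
may assume $c_i=1$. Put
\begin{equation*}
  g_i=y_i\partial_iP,\qquad s=1/\kappa,\qquad C=rN^2.
\end{equation*}
By Appendix \ref{app:tools} there is a real-analytic arc $\gamma(t)$ of
positive solutions with $\gamma'\neq0$. Along it, $g_i=y_i^\kappa>0$. By
analyticity, a polynomial which vanishes on a subarc vanishes on
$\gamma$, and such polynomials form a prime ideal of $\Cc[y]$. Hence if
$\gamma$ lies in a variety, it lies in one of its irreducible
components.

Our aim is to construct integer matrices $M_1,M_2$ with bounded entries
such that the rank of $\sigma M_2-M_1$ is smaller at $\sigma=s$ than at
any other complex number $\sigma$.

\medskip\noindent\emph{Step 1: a variety of bounded degree containing
the arc.} Start with $Y_0=\Cc^N$. Suppose $Y_j\supset\gamma$ is
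irreducible of degree $\delta_j$, and some polynomial $f$ of degree at
most $C\delta_j$ vanishes on $\gamma$ but not on $Y_j$. Let $Y_{j+1}$ be
a component of $Y_j\cap\{f=0\}$ containing $\gamma$. The dimension drops
by one, and $C\delta_{j+1}\leq(C\delta_j)^2$. The process ends with an
irreducible variety $Y\supset\gamma$ of dimension $d\geq1$ and degree
$\delta$ such that
\begin{equation}\label{eq:degree}
  C\delta\leq C^{2^{N-d}},
\end{equation}
and such that
\begin{equation}\label{eq:sat}
  \text{every complex polynomial of degree $\leq C\delta$ which vanishes
    on $\gamma$ vanishes on $Y$.}
\end{equation}

Number the coordinates so that $y_1,\dots,y_d$ are algebraically
independent on $Y$. For $j>d$, the closure of the projection of $Y$ to
the coordinates $(y_1,\dots,y_d,y_j)$ is the zero set of an irreducible
polynomial $f_j$ of degree at most $\delta$ which involves $y_j$. Since
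$f_j$ does not divide $\partial_jf_j$, the product
$J=\prod_{j>d}\partial_jf_j$ does not vanish identically on $Y$.

Near a point of $Y$ where $J\neq0$, the equations $f_j=0$ define a
holomorphic graph over $(y_1,\dots,y_d)$. Since $Y$ has pure dimension
$d$, it coincides locally with this graph. Its tangent space $T_yY$
there has the basis
\begin{equation*}
  V_l=J\Bigl(\partial_l-\sum_{j>d}
  \frac{\partial_lf_j}{\partial_jf_j}\,\partial_j\Bigr),
  \qquad l=1,\dots,d.
\end{equation*}
The coefficients of $V_l$ are polynomials of degree at most
$N(\delta-1)$.

\medskip\noindent\emph{Step 2: the linearized equations have a constant
image.} Define $\Cc^N$-valued one-forms $\alpha,\beta,\omega$ by
\begin{equation*}
  \alpha_i=\frac{dy_i}{y_i},\qquad\beta_i=\frac{dg_i}{g_i},\qquad
  \omega=s\beta-\alpha.
\end{equation*}
Let $A$ be the $N\times d$ matrix with entries
\begin{equation*}
  A_{il}=\omega_i(V_l)=\frac{s\,y_iV_l(g_i)-g_iV_l(y_i)}{y_ig_i},
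\end{equation*}
and let $\Pi=\prod_iy_ig_i$. The numerators have degree at most
$r+N(\delta-1)$, and the denominators have degree at most $r+1$. So
$\Pi$ times any minor of $A$, including any single entry, is a
polynomial of degree at most $N\bigl(r+1+N(\delta-1)\bigr)\leq C\delta$.

Let $\rho$ be the largest rank of $A$ on
$Y^\circ=\{y\in Y\colon J\Pi\neq0\}$. By \eqref{eq:sat}, $J$ does not
vanish identically on $\gamma$, and neither does any minor which is not
identically zero on $Y^\circ$. We can therefore choose
$y^0=\gamma(t_0)\in Y^\circ$ where $A$ has rank $\rho$.

On a small neighborhood $U$ of $y^0$ in $Y^\circ$, the map $h$ with
components $h_i=s\log g_i-\log y_i$ (principal branches) is holomorphic.
It vanishes along $\gamma$, and its differential $\omega$ has constant
rank $\rho$. By the constant rank theorem we may choose $U$ so that
$h(U)$ is a complex manifold whose tangent space at $h(y)$ is
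$\omega(T_yY)$. Let $W\subset\Cc^N$ be its tangent space at $0$. Then
$\omega(T_{\gamma(t)}Y)=W$ for all $t$ near $t_0$.

If a linear form $\ell$ vanishes on $W$, the polynomials
$\Pi\,\ell(\omega(V_l))$ vanish on a subarc, and hence on $Y$ by
\eqref{eq:sat}. Also $\omega(\gamma')=0$ with $\gamma'\neq0$. We
conclude that
\begin{equation}\label{eq:W}
  \omega(T_yY)=W\quad\text{for all }y\in U,\qquad\dim W=\rho<d.
\end{equation}

\medskip\noindent\emph{Step 3: symmetry and positivity.} The matrix
$H_{ij}=(y_j\partial_j)(y_i\partial_i)P$ is symmetric, and
$dg_i=\sum_jH_{ij}\alpha_j$. Hence the bilinear form
\begin{equation*}
  \Gamma(v,v')=\sum_idg_i(v)\,\omega_i(v')
  =s\sum_ig_i\,\beta_i(v)\beta_i(v')
  -\sum_{i,j}H_{ij}\,\alpha_j(v)\alpha_i(v')
\end{equation*}
is symmetric. For $t$ near $t_0$ and $v\in T_{\gamma(t)}Y$ this gives
$\Gamma(\gamma',v)=\Gamma(v,\gamma')=0$. By \eqref{eq:W}, for every
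$m\in W$ the polynomial $\sum_im_ig_i$ is thus constant on a subarc. By
\eqref{eq:sat} it is constant on $Y$. Differentiating it along $Y$ and
using \eqref{eq:W} again, we find
\begin{equation}\label{eq:isotropic}
  \Gamma(v,v')=0\qquad\text{for all }v,v'\in T_{y^0}Y.
\end{equation}

The space $T_{y^0}Y$ is closed under complex conjugation. Indeed, the
polynomials $\bar f_j$ with conjugated coefficients vanish on the real
arc $\gamma$, hence on $Y$. So for $v\in T_{y^0}Y$ we have
$d\bar f_j(v)=0$, which means $df_j(\bar v)=0$ because $y^0$ is real.

Now let $\sigma\in\Cc$, $\sigma\neq s$, and suppose that $v\in T_{y^0}Y$
satisfies $\alpha(v)=\sigma\beta(v)$. By \eqref{eq:isotropic},
\begin{equation*}
  0=\Gamma(\bar v,v)=(s-\sigma)\sum_ig_i(y^0)\,|\beta_i(v)|^2.
\end{equation*}
As $g_i(y^0)>0$, we get $\beta(v)=0$, so $\alpha(v)=0$ and $v=0$.
Therefore
\begin{equation}\label{eq:injective}
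  \sigma\beta-\alpha\ \text{ is injective on }T_{y^0}Y
  \text{ for every complex }\sigma\neq s.
\end{equation}

\medskip\noindent\emph{Step 4: residues.} Let $L\subset\Cc^{2N}$ be the
span of the vectors $\theta(v)=(\alpha(v),\beta(v))$ with $y\in U$ and
$v\in T_yY$. We claim that $L$ is spanned by integer vectors whose first
$N$ entries are at most $\delta$, and whose last $N$ entries are at most
$r\delta$, in absolute value.

Fix $y\in U$ and $0\neq v\in T_yY$. Project the line $y+\Cc v$ to the
first $d$ coordinates, and take the preimage in $Y$ of the resulting
line. This is the intersection of $Y$ with an affine subspace, and near
$y$ it is a smooth curve tangent to $v$. Its irreducible component $Z$
through $y$ has degree at most $\delta$.

On the smooth projective model of $Z$, the $y_i$ and $g_i$ are non-zero
meromorphic functions. The residue of $\theta$ at a point is the integer
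vector
\begin{equation*}
  (\ord y_1,\dots,\ord y_N,\ord g_1,\dots,\ord g_N),
\end{equation*}
which obeys the stated bounds by Appendix \ref{app:tools}. Let $L_Z$ be
the span of these residues.

A linear form which vanishes on $L$ annihilates $\theta$ on an open
piece of the curve, hence on the whole curve, and hence annihilates the
residues. So $L_Z\subset L$. Conversely, the annihilator of $L_Z$ is
spanned by integer vectors $(k,k')$. For each of them the function
$\prod_iy_i^{k_i}g_i^{k_i'}$ has no zeros or poles and is constant. Its
logarithmic derivative vanishes, so $(k,k')$ annihilates $\theta(v)$.
Thus $\theta(v)\in L_Z$. It follows that $L$ is the sum of the spaces
$L_Z$, which proves the claim.

\medskip\noindent\emph{Step 5: conclusion.} Choose a basis of $L$ among
these integer vectors. Write it as the columns of a matrix with upper
half $M_1$ and lower half $M_2$. The column space of $\sigma M_2-M_1$ is
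spanned by the vectors $\sigma\beta(v)-\alpha(v)$ with $y\in U$ and
$v\in T_yY$. Its dimension is less than $d$ at $\sigma=s$ by
\eqref{eq:W}, and at least $d$ at every other complex $\sigma$ by
\eqref{eq:injective}.

So the $d\times d$ minors of $\sigma M_2-M_1$ are integer polynomials in
$\sigma$, not all zero, whose only common complex root is $s$. This root
is algebraic and equal to each of its conjugates. It is therefore
rational.

By \eqref{eq:degree} and $d\leq2^{d-1}$, the coefficients of these
minors are bounded in absolute value by
\begin{equation*}
  d!\,\bigl((r+1)\delta\bigr)^d\leq(C\delta)^d
  \leq C^{d\,2^{N-d}}\leq C^{2^{N-1}}=B(N,r).
\end{equation*}
In lowest terms, the numerator and denominator of $s>0$ divide the
lowest and highest non-zero coefficients of a non-zero minor. Both are
thus at most $B(N,r)$, and the same holds for $\kappa=1/s$. \qed

\section{Graphs with a circle of dominant eigenvectors}
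\label{app:graphs}

We prove Theorem \ref{thm:graphs} for $1/2<p<1$. Write
$\kappa=2p=1+a/b$ with integers $a\geq1$ and $b\geq a+2$, doubling both
if necessary. The conjugate exponent of $\kappa$ is $\nu=1+b/a$.

For $n>2b$, let $\langle\cdot\rangle_n$ be the average over the angles
$\theta_j=2\pi j/n$, and let $\langle\cdot\rangle_\infty$ be the average
over the circle. The two agree on trigonometric polynomials of degree at
most $2b$. The corresponding $L^\nu$ and $L^\kappa$ norms are written
$\|\cdot\|_{\nu,n}$ and $\|\cdot\|_{\kappa,n}$. Hats denote Fourier
coefficients on the circle.

\subsection{The weights}

For small $\epsilon>0$ let $f(\theta)=1+\sqrt\epsilon\cos\theta$ and
$f_\tau(\theta)=f(\theta-\tau)$. Define
\begin{equation*}
  m_k(\epsilon)=\frac{\widehat{f^a}(k)/\widehat{f^a}(0)}
  {\widehat{f^b}(k)/\widehat{f^b}(0)}\quad(|k|\leq a),\qquad
  K_\epsilon(\theta)=\sum_{|k|\leq a}m_k(\epsilon)e^{ik\theta}.
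\end{equation*}
By the binomial theorem, $m_k=m_{-k}$ is a rational function of
$\epsilon$ which is regular at $0$, and
\begin{equation}\label{eq:m0}
  m_k(0)=\binom ak\Big/\binom bk\leq(a/b)^k\qquad(0\leq k\leq a),
\end{equation}
with equality for $k=0,1$. The same expansion gives
\begin{equation}\label{eq:t}
  t(\epsilon):=2\,\widehat{f^a}(1)/\widehat{f^a}(0)
  =a\sqrt\epsilon\,\Bigl(1-\frac{(a-1)(a+2)}8\,\epsilon
  +O(\epsilon^2)\Bigr),
\end{equation}
and likewise with $b$ in place of $a$. Hence
\begin{equation}\label{eq:m1}
  m_1'(0)=\frac ab\cdot\frac{(b-a)(a+b+1)}8>0.
\end{equation}

Extend $m_k(0)$ by zero for $k>a$. For $0\leq k\leq a$ its second
differences are
\begin{equation*}
  e_k=m_k(0)-2m_{k+1}(0)+m_{k+2}(0)
  =\binom{b-k-2}{a-k}\Big/\binom ba>0.
\end{equation*}
Summing by parts twice yields
$K_0(\theta)=\sum_{k=0}^ae_k\,|1+e^{i\theta}+\dots+e^{ik\theta}|^2\geq
e_0>0$. So $K_\epsilon>0$ for small $\epsilon$. Our graph is the
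complete bipartite graph with $n$ vertices on each side and weights
$K_\epsilon(\theta_i-\theta_j)$.

\subsection{A dual variational problem}

Let $\T$ be the space of real trigonometric polynomials of degree at
most $a$. For small $\epsilon\geq0$, define on it an inner product and a
quotient by
\begin{equation*}
  (\psi,\chi)_\epsilon=\sum_{|k|\leq a}
  \frac{\hat\psi(k)\overline{\hat\chi(k)}}{m_k(\epsilon)},\qquad
  \J_{\epsilon,n}(\psi)=\frac{\|\psi\|_{\nu,n}^2}{(\psi,\psi)_\epsilon}.
\end{equation*}
We claim that \emph{for sufficiently small $\epsilon>0$ and sufficiently
large $n$, every $f_\tau^a$ maximizes $\J_{\epsilon,n}$ on
$\T\setminus\{0\}$.}

First, these functions are critical points. By the definition of $m_k$,
\begin{equation}\label{eq:crit}
  \langle f_\tau^b\,\chi\rangle_n=c\,(f_\tau^a,\chi)_\epsilon
  \quad(\chi\in\T),\qquad c=\widehat{f^b}(0)/\widehat{f^a}(0).
\end{equation}
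Since $(f_\tau^a)^{\nu-1}=f_\tau^b$, the numerator and denominator of
$\J_{\epsilon,n}$ have proportional gradients at $f_\tau^a$. Both are
homogeneous of degree two, so their quotient is stationary there.

Next we locate the global maximizers. Weissler's hypercontractive
inequality for the Poisson semigroup on the circle \cite{Wei} states
that for $\nu\geq2$ and every trigonometric polynomial $\psi$,
\begin{equation}\label{eq:weissler}
  \|\psi\|_{\nu,\infty}^2\leq\sum_k(\nu-1)^{|k|}\,|\hat\psi(k)|^2.
\end{equation}
With eq.~\eqref{eq:m0} this gives $\J_{0,\infty}\leq1$. If
$\J_{0,\infty}(\psi)=1$, then equality holds in
eq.~\eqref{eq:weissler}. The first variation shows that
$\chi=|\psi|^{\nu-2}\psi$ has Fourier coefficients proportional to
$(\nu-1)^{|k|}\hat\psi(k)$. So $\chi$ is a trigonometric polynomial of
the same degree as $\psi$. But $\chi^{2a}=\psi^{2b}$ and $a<b$, which
forces this degree to be zero.

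Thus only constants maximize $\J_{0,\infty}$. As $\epsilon\to0$ and
$n\to\infty$, the functions $\J_{\epsilon,n}$ converge to
$\J_{0,\infty}$ uniformly on the unit sphere of $\T$. Their maximizers
can therefore be scaled to have mean one, and they then tend to the
constant $1$.

Near this constant we use a Lyapunov-Schmidt reduction. For $u\in\T$ of
mean zero,
\begin{equation}\label{eq:hessian}
  \J_{\epsilon,n}(1+u)=1+\sum_{1\leq|k|\leq a}
  \Bigl(\frac ba-\frac1{m_k(\epsilon)}\Bigr)|\hat u(k)|^2+O(\|u\|^3).
\end{equation}
The left-hand side is smooth for small $(u,\epsilon)$, and each of its
derivatives is bounded uniformly in $n$. Write
$u=t\cos(\theta-\tau)+\phi$, where $\phi$ contains the modes
$2\leq|k|\leq a$. By eq.~\eqref{eq:m0}, the coefficients of these modes
in eq.~\eqref{eq:hessian} are negative at $\epsilon=0$.

The implicit function theorem now gives a unique small solution
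$\phi(t,\tau,\epsilon)=O(t^2)$ of $\partial_\phi\J_{\epsilon,n}=0$. It
is smooth, and both the neighborhoods and the bounds on its derivatives
can be taken independent of $n$ and $\tau$. Let $F(t,\tau,\epsilon)$ be
the value of $\J_{\epsilon,n}$ at this solution. Then
$D=t^{-1}\partial_tF$ is smooth, again with uniform bounds, and
\begin{equation*}
  D(0,\tau,\epsilon)=b/a-1/m_1(\epsilon).
\end{equation*}

By eqs.~\eqref{eq:t} and \eqref{eq:m1} we can fix $\epsilon_1>0$,
independent of $n$, with three properties. The function $t(\epsilon)$ is
strictly increasing on $[0,\epsilon_1]$. We have $\partial_\epsilon D>0$
for $0\leq t\leq t(\epsilon_1)$ and $0\leq\epsilon\leq\epsilon_1$.
Finally, for $\epsilon\leq\epsilon_1$ the functions
$f_\tau^a/\widehat{f^a}(0)$ lie in the neighborhood where the reduction
applies.

These functions are critical points with coordinates
$(t(\epsilon),\tau)$. They therefore lie on the graph of $\phi$, and
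$D=\partial_\tau F=0$ at $(t(\epsilon),\tau,\epsilon)$. Since $D$
increases with its last argument, $D(t(\epsilon'),\tau,\epsilon)$ has
the sign of $\epsilon-\epsilon'$ for
$\epsilon,\epsilon'\in(0,\epsilon_1]$. Hence $F(\cdot,\tau,\epsilon)$
attains its maximum over $[0,t(\epsilon_1)]$ at $t(\epsilon)$, and this
maximum does not depend on $\tau$.

For small $\epsilon$ and large $n$, a global maximizer of mean one is
close to $1$. It then lies on the graph of $\phi$ with
$0\leq t\leq t(\epsilon_1)$, so its value is at most that of $f_\tau^a$.
This proves the claim.

\subsection{Return to the graph}

Fix such $\epsilon$ and $n$, and let $\Lambda=\max\J_{\epsilon,n}$. For
$\xi\in\Rr^n$ define $\K\xi\in\T$ by
$\K\xi(\theta)=n^{-1}\sum_jK_\epsilon(\theta-\theta_j)\xi_j$. Then
$(\K\xi,\chi)_\epsilon=\langle\xi\chi\rangle_n$ for all $\chi\in\T$. By
H\"older's inequality,
\begin{equation*}
  (\K\xi,\K\xi)_\epsilon=\langle\xi\,\K\xi\rangle_n
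  \leq\|\xi\|_{\kappa,n}\|\K\xi\|_{\nu,n}
  \leq\|\xi\|_{\kappa,n}\sqrt{\Lambda\,(\K\xi,\K\xi)_\epsilon}.
\end{equation*}
The Cauchy-Schwarz and arithmetic-geometric mean inequalities now give
\begin{equation}\label{eq:final}
  \langle\eta\,\K\xi\rangle_n=(\K\eta,\K\xi)_\epsilon
  \leq\Lambda\|\xi\|_{\kappa,n}\|\eta\|_{\kappa,n}
  \leq\Lambda\Bigl(\frac{\|\xi\|_{\kappa,n}^\kappa
    +\|\eta\|_{\kappa,n}^\kappa}2\Bigr)^{1/p}.
\end{equation}

Take $\xi_j=\eta_j=f_\tau(\theta_j)^b$. Then $\K\xi=cf_\tau^a$ by
eq.~\eqref{eq:crit}, and $(f_\tau^b)^\kappa=(f_\tau^a)^\nu$. Together
with the claim, this shows that all the inequalities above are
equalities.

Finally, write a vector $x\in\Sp_p$ on the graph as $x_j=\xi_j^2$ on one
side and $x_j=\eta_j^2$ on the other, with $\xi,\eta\geq0$. The
left-hand side of eq.~\eqref{eq:final} is $n^{-2}\R_p(x)$, and the
right-hand side is the constant $\Lambda(2n)^{-1/p}$. Hence for every
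real $\tau$, the positive vector with entries
\begin{equation*}
  x_j\propto\bigl(1+\sqrt\epsilon\cos(\theta_j-\tau)\bigr)^{2b}
\end{equation*}
on both sides is a dominant eigenvector. These vectors are distinct for
distinct $\tau$ modulo $2\pi$. \qed

\end{document}
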